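# Soundness of Horn Clause Transformations Using Difference Predicates, without Level Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic Data Types (ADTs) can often be eliminated from Constrained Horn Clauses by folding, unfolding, and the differential replacement rule of De Angelis, Fioravanti, Pettorossi, and Proietti. Their soundness theorem needs a level mapping on predicates, and it allows a replacement only below the level of the clause head. We prove soundness under a strictly weaker *descent condition*, which uses no levels and ignores arguments and constraints. When replacements are treated as instances of general body weakening, this is the weakest condition of its kind for *standard* sequences, which include those that their ADT removal algorithm builds from total programs. Deciding the condition is EXPTIME-complete, and takes polynomial time if replacements add no atoms. We also give four clauses that can be transformed into a satisfiable set without ADTs under the descent condition, but under no level mapping, as long as only the functionality and totality known by construction are used.

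## 1 Introduction

Verification problems for functional programs translate into satisfiability problems for *Constrained Horn Clauses* (CHCs) over *algebraic data types* (ADTs). One way to solve them is to transform the given set $P_0$ of clauses into a set $P_n$ whose goals depend on integer and boolean predicates only, and then to call an arithmetic solver. The transformation must be *sound*: if $P_n$ is satisfiable, so is $P_0$.

De Angelis, Fioravanti, Pettorossi, and Proietti [5] added to the fold/unfold rules a *differential replacement* rule, which brings into a clause the atoms that are missing for a folding step. Their main theorem gives soundness under two restrictions, both stated in terms of a level mapping:

- A definition used for folding must be unfolded with respect to an atom of its own level.
- A differential replacement must involve only predicates of lower level than the clause head.

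The journal version [6] keeps both restrictions and shows that neither can simply be omitted. It also gives sufficient conditions for the converse implication. Later work on ADT removal still relies on levels [7].

Mutually recursive predicates have equal levels. In particular, for a program with a single predicate the new rule cannot be used outside goals. We ask how far the restrictions can be relaxed, and we make four contributions.

(1) We prove soundness under one condition, called (D), which follows from the hypotheses of [5] and mentions no levels (Theorem 1 and Proposition 1). It is built on the traces of size-change termination [10] and cyclic proofs [3]. However, it requires a descending trace only on *some* branch of each infinite derivation tree.

(2) We prove that (D) is optimal in the following sense (Theorem 2). The *skeleton* of a sequence is what remains when arguments and constraints are erased and replacements are recorded as body weakenings and foldings. If a *standard* sequence (Section 5) violates (D), then some unsound sequence has the same skeleton. If skeletons also mark the differential replacements, no decidable condition is optimal (Proposition 2).

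(3) We prove that deciding (D) is EXPTIME-complete, and that it takes polynomial time when replacements add no atoms outside goals (Theorem 3).

(4) We exhibit a problem that is solved by ADT removal under (D), and by no sequence meeting the hypotheses of [5] (Theorem 4). Here we assume that only the functionality and totality known by construction are used.

Section 2 introduces that problem, and Section 3 fixes the terminology. Section 4 contains the rules and the soundness theorem. Section 5 treats optimality and complexity, Section 6 returns to ADT removal, and Section 7 compares our results with earlier ones. The proofs are collected in the Appendix.

## 2 A Motivating Example

The following OCaml function pushes two items on an accumulator for each unit of its first argument, and then counts the items.

```
type nat = Z | S of nat;;        type acc = E | T of acc;;
let rec cnt x a = match x, a with
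  | Z, E -> 0    | Z, T b -> 1 + cnt Z b    | S y, _ -> cnt y (T (T a));;
```

The claim that `cnt x a - cnt Z a` is always even amounts to the satisfiability of this set *Count* of clauses:

```
1. false :- N=M+2*K+1, cnt(X,A,N), cnt(z,A,M).
2. cnt(z,e,N) :- N=0.
3. cnt(z,t(A),N) :- N=M+1, cnt(z,A,M).
4. cnt(s(X),A,N) :- cnt(X,t(t(A)),N).
```

We introduce a definition and use it to fold clause 1:

```
5. new(N,M) :- cnt(X,A,N), cnt(z,A,M).
6. false :- N=M+2*K+1, new(N,M).
```

We unfold the first atom of clause 5, and then the second atom in the first two resolvents:

```
7. new(N,M) :- N=0, M=0.
8. new(N,M) :- N=N1+1, M=M1+1, cnt(z,A,N1), cnt(z,A,M1).
9. new(N,M) :- cnt(X,t(t(A)),N), cnt(z,A,M).
```

Clause 8 folds into clause 10 below. Clause 9 cannot be folded, because its two accumulators differ, so we define a difference predicate by clause 11. We replace the last atom of clause 9 by `cnt(z,t(t(A)),L), diff(M,L)` and fold, which gives clause 12.

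```
10. new(N,M) :- N=N1+1, M=M1+1, new(N1,M1).
11. diff(M,L) :- cnt(z,A,M), cnt(z,t(t(A)),L).
12. new(N,M) :- new(N,L), diff(M,L).
```

Unfolding the second atom of clause 11 twice, and using the functionality and totality of `cnt`, we obtain:

```
13. diff(M,L) :- L=M+2.
```

Clauses 6, 7, 10, 12, and 13 have no ADTs. They are satisfied by reading `new(N,M)` as "`N-M` is even" and `diff(M,L)` as `L=M+2`.

The theorem of [5] does not cover this derivation, since `cnt`, `new`, and `diff` must have the same level. We will see that it covers no other successful derivation either, given the same knowledge about `cnt`. Yet the derivation is sound. In clauses 10 and 12, the atom folded in the first position of clause 5 was obtained by unfolding the atom in that same position. It therefore has a shorter proof, whatever happens in the second position. Condition (D) generalizes this observation.

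## 3 Constrained Horn Clauses

The *basic types* are the integers and the booleans. A *constraint* is a quantifier-free formula of linear integer arithmetic and booleans, possibly conjoined with equations between ADT terms. Constraints are evaluated in the usual structure $\mathbb D$, in which every ADT is a nonempty set of finite constructor terms.

A *clause* has the form $H\leftarrow c,A_1,\dots,A_m$, where $c$ is a constraint and the $A_j$ are atoms. It is *definite* if $H$ is an atom, and a *goal* if $H$ is *false*. Sets of clauses are finite. Clauses and atom occurrences carry labels, so equal clauses obtained in different ways are kept apart, and the order of body atoms is immaterial.

A valuation $\sigma$ satisfying $c$ determines a *ground instance* $H\sigma\leftarrow A_1\sigma,\dots,A_m\sigma$, in which all arguments are values. Two clauses are *equivalent* if they have the same predicates in the same positions and the same ground instances.

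A set $P$ of clauses is *satisfiable* if it has a model extending $\mathbb D$. This holds exactly when the least model of its definite clauses satisfies its goals. That model consists of the ground atoms having a *proof*, that is, a finite tree of ground instances of definite clauses.

We write $F(X;Y)$ for a conjunction of atoms that is *total* and *functional*: in the least model, each value of the inputs $X$ has exactly one value of the outputs $Y$ that makes $F$ true.

## 4 Transformation Rules and the Descent Condition

A *transformation sequence* $P_0\Rightarrow\dots\Rightarrow P_n$ is built by the five rules below. The predicates of $P_0$, and the atoms formed with them, are *old*. All others are *new*. We denote by $M$ the least model of the definite clauses of $P_0$ together with the definitions introduced by Rule R1. A ground atom is *true* if it belongs to $M$.

(R1) *Definition.* Add a clause $\mathit{newp}(X_1,\dots,X_k)\leftarrow d,B$, where $\mathit{newp}$ is fresh, the atoms of $B$ are old, and the $X_j$ occur in the body.

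(R2) *Unfolding.* Replace $H\leftarrow c,A,G$, where $A$ is old, by its *resolvents* $H\leftarrow c,e,A{=}K,B,G$. There is one for each clause $K\leftarrow e,B$ of $P_0$, renamed apart, whose head has the predicate of $A$. Here $A{=}K$ equates the arguments.

(R3) *Folding.* Replace $H\leftarrow c,B\vartheta,G$ by $H\leftarrow c,K\vartheta,G$, where $K\leftarrow d,B$ is an earlier definition and $\mathbb D\models\forall(c\rightarrow d\vartheta)$.

(R4) *Deletion.* Remove a clause whose constraint is unsatisfiable.

(W) *Body Weakening.* Replace $H\leftarrow c,G,G_1$ by $H\leftarrow c',G,G_2$, provided that
$$M\models\forall\,(c\wedge G\wedge G_1\rightarrow\exists Y.\ c'\wedge G_2),\qquad Y=\mathit{vars}(c',G_2)\setminus\mathit{vars}(H,G).$$
The atoms of $G$ are *retained*, those of $G_1$ are *erased*, and those of $G_2$ are *added*.

A clause may also be rewritten at any time into an equivalent one. This does not count as a step.

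Rule W is a form of the body weakening rule of [5, 6], without its level restriction. The remaining rules of [5] are derived as follows.

(R5) *Functionality* replaces $F(X;Y),F(X;Z)$ by $Y{=}Z,F(X;Y)$. It is an instance of W that adds no atoms.

(R6) *Totality* erases a conjunction $F(X;Y)$ whose outputs occur nowhere else. It too is an instance of W that adds no atoms.

(R7) *Differential Replacement* uses a definition $\mathit{diff}(Z)\leftarrow d,F(X;Y),R(V;U)$. It applies to a clause whose constraint entails $d$ and in which $U$ does not occur, and it replaces $F(X;Y)$ by $R(V;U),\mathit{diff}(Z)$. This is a step W, which adds two copies of $R(V;U)$ and is justified by totality, followed by a step R3.

The unfolding rule of [5] is R2 followed by R4 and by solving equations. We read [5] with three conventions. Only old atoms are unfolded. Equality of terms of basic type is left to the constraints. "Unfolding a definition" refers to the very clause that R1 introduced.

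**Levels.** A sequence is *level-respecting* if some mapping $\ell$ from predicates to natural numbers has the following properties, where $H\neq\mathit{false}$.

- (L1) In each definite clause of $P_0$, no body atom has a higher level than the head. The level of a new predicate is the highest level in the body of its definition, or $0$ if that body has no atoms.
- (L2) The atoms added by W to a clause with head $H$ have level less than $\ell(H)$.
- (L3) If a clause with head $H$ is folded using a definition $D$ with head $K$, then either $\ell(H)>\ell(K)$, or $\ell(H)=\ell(K)$ and $D$ is unfolded at some step with respect to an atom of level $\ell(K)$.

Every sequence covered by Theorem 1 of [5] is level-respecting. Its folding steps satisfy (L3) by the side condition of folding and by Condition (U) of that theorem, which is the first restriction recalled in the Introduction. Its steps R7 satisfy (L2) and (L3), because they require $\ell(H)>\ell(\mathit{diff})$.

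**Slots.** Each clause in a sequence has a *history*: a clause of $P_0$ or a definition, followed by the steps leading from it to the given clause.

An old predicate has one *slot*. A new predicate has one slot for each body atom of its definition, and *false* has none. An atom has the slots of its predicate. In each clause, a slot of a body atom may be the *child* of one slot of the head, its *parent*. Such a link is either *strict* or *weak*. Links are defined along the history.

- A goal of $P_0$ has no links. In a definite clause of $P_0$, the slot of every body atom is a strict child of the slot of the head.
- In a definition, the slot of the $j$-th body atom is a weak child of the $j$-th slot of the head.
- When $A$ is unfolded, the slots of the atoms replacing it become strict children of the parent of the slot of $A$. If there is no such parent, they have none.
- When $B\vartheta$ is folded, the $j$-th slot of $K\vartheta$ takes over the link, if any, of the $j$-th atom of $B\vartheta$.
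- The slots of atoms added by W have no parent.
- Atoms that a step leaves in place keep their links.

**Derivation trees.** A *derivation tree* is a finite or infinite tree labelled by clauses of $P_n$, with a goal at the root. Each node has one successor for each body atom of its clause, labelled by a clause whose head has the predicate of that atom. Arguments and constraints play no role.

The slots of a node are those of its head, and we identify them with the slots of the corresponding body atom one node above. A *trace* on a branch is a sequence of slots of consecutive nodes, each a child of the one before. It may start at any node. A branch is *descending* if it has a trace with infinitely many strict links.

**Theorem 1 (Soundness).** *Let $P_0\Rightarrow\dots\Rightarrow P_n$ be built by Rules R1–R7 and W, with no level restrictions, and assume:*

> (D) *Every infinite derivation tree has a descending branch.*

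*Then the satisfiability of $P_n$ implies that of $P_0$.*

The next result shows that Theorem 1 contains the soundness theorem of [5], which is also Theorem 1 of [6].

**Proposition 1.** *For a level-respecting sequence, every infinite branch of every derivation tree is descending. Hence (D) holds.*

The derivation of Section 2 is not level-respecting, but it satisfies (D). Below the root, an infinite branch uses only clauses 10 and 12, and the first slots of `new` form a trace of strict links.

Condition (D) is also strictly weaker than requiring every infinite branch to descend, as is done for cyclic proofs.

**Example 1.** Let $P_0=\{\mathit{false}\leftarrow p,q;\ \ p;\ \ q\leftarrow q\}$. Define $a\leftarrow p$ and $b\leftarrow q$. Fold the first definition using itself, unfold and then fold the second, and fold the goal. This gives $a\leftarrow a$, $b\leftarrow b$, and $\mathit{false}\leftarrow a,b$. The only derivation tree has two infinite branches. The one through $b$ is descending and the one through $a$ is not, so (D) holds. If $q$ and $b$ are left out of the example, (D) fails and the sequence is unsound.

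## 5 Optimality and Complexity of the Descent Condition

The *skeleton* of a sequence is obtained by erasing all arguments and constraints. It keeps the labels and the predicates. For each step, it records which of R1–R4 and W is applied, to which clause and atom occurrences, and with which definition. Both (L1)–(L3) and (D) are properties of the skeleton.

A sequence is *standard* if:

- (S1) no step is applied to a definite clause of $P_0$;
- (S2) Rule W erases and adds old atoms only;
- (S3) every old predicate is provable from the definite clauses of $P_0$ once arguments and constraints are erased.

The ADT removal algorithm of [5] always satisfies (S1) and (S2), and (S3) holds when the old predicates are total.

**Theorem 2 (Optimality).** *A standard sequence satisfies (D) if and only if every sequence built by R1–R4 and W that has the same skeleton is sound.*

Thus, on standard sequences, every sufficient condition for soundness that depends only on the skeleton implies (D).

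**Theorem 3 (Complexity).** *(i) Deciding whether a skeleton satisfies (D) is EXPTIME-complete. Hardness holds already for standard sequences. (ii) The problem is solvable in polynomial time if W adds atoms to goals only, and in particular if only Rules R1–R6 are used.*

A skeleton forgets that the two copies of $R(V;U)$ added by R7 have equal arguments, and the proof of Theorem 2 uses this freedom. Let the *marked skeleton* record also which pairs of steps are applications of R7. Condition (D) remains sufficient, but no decidable condition satisfies the analogue of Theorem 2.

**Proposition 2.** *It is undecidable whether all sequences with a given marked skeleton are sound, even for standard sequences.*

## 6 An Application to ADT Removal

A sequence *removes the ADTs* if the goals of $P_n$, and all clauses on which they depend, have arguments of basic types only. It *solves* $P_0$ if, moreover, $P_n$ is satisfiable. By Theorem 1, a removal strategy may omit all level tests, unfold in any order, and check (D) at the end.

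This is useful even for the *Reverse* example of [5, Sect. 2]. There the replacement forces `append` and `len` below `new1`, so Condition (U) requires the definition of `new1` to be unfolded with respect to `rev`. The derivation shown there does not do so, as its clause 10 still contains that atom. Under (D) the loop of `new1` is harmless, because its `append` slot is a strict child of itself.

For *Count*, the obstacle is more than the order of the steps. We say that a sequence from *Count* uses *functionality by construction* if R5 and R7 are applied only to nonempty conjunctions of `cnt` atoms whose outputs are distinct variables, namely their third arguments.

**Theorem 4 (Separation).** *Among the sequences from Count that are built by R1–R7 and use functionality by construction:*

*(i) one satisfies (D) and solves Count;*

*(ii) none that meets the hypotheses of Theorem 1 of [5] solves Count, whatever the level mapping, and even if R7 is applied to goals without any level restriction.*

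Part (ii) allows arbitrary definitions and arbitrary models of $P_n$. It therefore does not depend on a strategy or on the strength of a solver.

## 7 Related Work and Conclusions

The closest results are the soundness theorems of [5, 6]. Their levels go back to Tamaki and Sato [17], and their treatment of constraints to Etalle and Gabbrielli [8]. More flexible correctness arguments use parametric clause measures [15], well-founded annotations [11], or measures found by solving linear constraints [12]. Those frameworks admit steps that we do not consider, such as folding with recursive clauses or replacements justified by comparing proofs. Theorem 2 makes no claim about such steps.

Traces, and the infinite descent argument behind Theorem 1, come from size-change termination [10] and cyclic proofs [3]. Unno et al. [18] apply induction on derivations to CHCs. Jones et al. [9] show that cyclic proofs subsume rewriting induction, a result similar in spirit to Proposition 1. Since a slot has at most one parent, our links are injective in the sense recently studied by Berardi et al. [2].

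It is known that the size-change condition is exact for the abstraction on which it is defined [1], and Theorem 2 is a statement of that type. For transformations, the exact condition concerns trees rather than single paths. Accordingly it is EXPTIME-complete, whereas size-change termination is PSPACE-complete [10]. Trees without descending branches resemble the well-founded pre-models of Streett and Emerson [16], and our upper bound follows their automata-theoretic method. The idea of storing a machine configuration in traces is taken from [10].

Our results concern soundness only. They do not exclude the false positives discussed in [5, 6], and they do not make ADT removal terminate. We have not implemented the test for (D). The stronger test that every infinite branch descends already covers Proposition 1 and the *Count* example, and the incremental method of [9] is a natural starting point for implementing it.

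## 8 Appendix

We call a derivation tree *feasible* if none of its branches is descending. Condition (D) then says that every feasible tree is finite. Derivation trees are finitely branching, so an infinite one has an infinite branch.

### Soundness

For a true old ground atom $a$, let $|a|$ be the least height of a proof of $a$ from $P_0$. A *support* of a true ground atom gives a *size* to each of its slots, as follows.

- An old atom $a$ is its own support, and its slot has size $|a|$.
- A support of a new atom $a$ is a ground instance $a\leftarrow a_1,\dots,a_m$ of its definition with a true body. The $j$-th slot has size $|a_j|$.

Every true atom has a support. If $P_0$ is unsatisfiable, we also regard *false* as supported, with no slots.

**Lemma 1.** *Let $a$ be given with a support. Then some clause of $P_n$ has a ground instance with head $a$ and a true body, whose body atoms can be given supports such that no slot is larger than its parent and every strict child is smaller than its parent.*

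*Proof.* We prove the claim for $P_i$ by induction on $i$, starting at the first $i$ at which the predicate of $a$ is present. If $a$ is old, take the root of a proof of least height. If $a$ is new, take its support. If $a$ is *false*, take a ground instance of a goal with a true body.

Suppose that a clause $C\in P_i$ and a valuation $\sigma$ witness the claim. Rewriting $C$ into an equivalent clause changes nothing, and neither does a step that leaves $C$ in place. Rule R4 cannot apply to $C$. Three cases remain.

*Unfolding with respect to $A$.* Take a proof of $A\sigma$ of least height. Its root is an instance $A\sigma\leftarrow b_1,\dots,b_m$ of a clause of $P_0$. The corresponding resolvent has the ground instance obtained from that of $C$ by replacing $A\sigma$ with $b_1,\dots,b_m$. These atoms are true, and $|b_j|<|A\sigma|$.

*Folding using $K\leftarrow d,B$.* Since $\sigma$ satisfies $d\vartheta$, the instance $K\vartheta\sigma\leftarrow B\vartheta\sigma$ is a support. Its slots have the sizes and the links of the folded atoms.

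*Body weakening.* The side condition gives a ground instance of the new clause with a true body, the same head, and the same retained atoms. Those atoms keep their supports. The added atoms may take any supports, as their slots have no parent. ∎

**Proof of Theorem 1.** Suppose that $P_0$ is unsatisfiable. Apply Lemma 1 to *false*, then to each supported body atom so obtained, and so on. This gives a derivation tree with a ground instance at each node. Along any trace the sizes are natural numbers that never increase and that decrease at strict links. So the tree is feasible, and by (D) it is finite. By induction from the leaves, the body of the root instance holds in every model of the definite clauses of $P_n$. Hence $P_n$ is unsatisfiable. ∎

A clause *consumes* a slot of its head if its history starts from a definite clause of $P_0$, or if the corresponding body atom of the definition is unfolded in its history. No rule duplicates a weak link. Hence a consumed slot has only strict children, and any other slot has at most one child, which is weak.

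**Lemma 2.** *Let $S$ be a set of slots of the nodes of an infinite branch. If all but finitely many members of $S$ have a parent in $S$, and infinitely many are consumed, then the branch is descending.*

*Proof.* Partition $S$ into maximal chains of weak links. A consumed slot is the last element of its chain, so there are infinitely many chains. All but finitely many of them begin with a strict child of the last element of an earlier chain. A slot has finitely many children. Thus the chains form an infinite, finitely branching forest with finitely many roots. By König's lemma this forest has an infinite path, and concatenating its chains gives the required trace. ∎

**Proof of Proposition 1.** Give each slot the level of the old predicate it stands for. Induction on histories, using (L1)–(L3), shows three facts about a clause whose head has level $k$:

- all its body atoms, and their slots, have level at most $k$;
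- each body slot of level $k$ has a parent of level $k$;
- each new body atom of level $k$ was produced by folding.

For the second fact, note that an atom of level $k$ can be derived by unfolding only from an atom of level $k$, and cannot be added by W.

By the first fact, the heads on an infinite branch have a constant level $k$ from some node on. Let $S$ consist of the slots of level $k$ on this tail. By the second fact, only those of its first node can lack a parent in $S$.

Every later node consumes a slot of $S$. This is immediate if its head is old. If its head is new, then by the third fact and (L3) its definition is unfolded with respect to an atom of level $k$. That step begins the history of every clause of $P_n$ for this predicate. So Lemma 2 applies. ∎

### Optimality

We use two known results.

- A nondeterministic Büchi automaton with $N$ states can be converted, in exponential time, into an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities [13].
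- In a parity game with $m$ positions and $d$ priorities, the winner has a positional winning strategy and can be determined in time $m^{O(d)}$ [19].

**Lemma 3.** *Condition (D) is decidable in exponential time. If it fails, then some infinite feasible tree is the unravelling of a finite graph.*

*Proof.* Describe a branch by its sequence of pairs (clause, body position). The descending branches are recognized by a Büchi automaton of polynomial size, which guesses a trace and visits an accepting state after each strict link. Let $\mathcal A$ be an equivalent complete deterministic parity automaton.

Consider a game between Builder and Opponent. Builder's positions are triples $(q,s,b)$, where $q$ is a predicate or *false*, $s$ is a state of $\mathcal A$, and $b$ is a bit. Play starts from *false*, the initial state, and $b=1$. Builder chooses a clause of $P_n$ for $q$. If $b=1$, she also gives bit $1$ to one of its body atoms. All other body atoms get bit $0$. Opponent then chooses a body atom, and play moves to its predicate, the updated state, and its bit. A player who cannot move loses. Builder wins an infinite play if $\mathcal A$ rejects it.

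A winning strategy for Builder amounts to a feasible tree with a distinguished infinite branch. So she wins exactly when (D) fails. The game has exponentially many positions and polynomially many priorities, which gives the time bound. A positional winning strategy gives the finite graph. ∎

**Proof of Theorem 2.** If (D) holds, apply Theorem 1. Suppose that (D) fails, and take the graph of Lemma 3, with all vertices reachable from the root $v_0$. Let $E_v$ be the clause at vertex $v$, and let $v\cdot k$ be the successor of $v$ for the $k$-th body atom.

By (S1), a node with an old head has only old heads below it, and every infinite branch through it is descending. We may therefore discard the vertices with old heads. The remaining set $V$ still contains an infinite path from $v_0$. We construct an unsound sequence in four steps.

*Step 1: assigning proofs to atoms.* A *shape* for an old predicate $p$ is a proof of $p$ from the erased definite clauses of $P_0$. We write it as $C(t_1,\dots,t_m)$, where $C$ is the clause at the root and the $t_j$ are shapes. By (S3) we can fix a shape $\delta_p$ for each $p$.

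An *item* of $v\in V$ is an old atom occurrence in the history of $E_v$. An occurrence carried over by a step counts once, and different vertices have different items. Each item is unfolded, is folded, is erased, or survives in $E_v$. By (S2), a new atom in the history always survives in $E_v$. Draw two kinds of edges.

- From an unfolded item, draw *unfolding edges* to the items that replace it.
- If an item is folded into the $j$-th slot of the $k$-th atom of $E_v$, draw a *folding edge* to the item of $v\cdot k$ that is the $j$-th body atom of its definition.

No cycle contains an unfolding edge. Indeed, such a cycle would also contain a folding edge, and going round it forever would give a descending branch of the unravelling. Hence the number of unfolding edges on a path is bounded.

By induction on the largest such number for paths from an item $o$ with predicate $p$, define a shape $\tau(o)$ for $p$. Follow folding edges from $o$ as long as possible. If this ends at an item unfolded using clause $C$ into items $o_1,\dots,o_m$, put $\tau(o)=C(\tau(o_1),\dots,\tau(o_m))$. If it ends elsewhere, or never ends, put $\tau(o)=\delta_p$. The two ends of a folding edge receive the same shape.

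*Step 2: the new clauses.* Let $\Theta$ be the finite set of all subtrees of the shapes $\tau(o)$. Identify the elements of $\Theta$ and of $V$ with distinct integers, and give every predicate one integer argument. Any finite set of ground instances can then be specified by a disjunction of conjunctions of equalities.

For a definite clause $C$ of $P_0$ with erased form $p\leftarrow p_1,\dots,p_m$, let $C'$ have the ground instances
$$p(t)\leftarrow p_1(t_1),\dots,p_m(t_m)\qquad\text{for } t=C(t_1,\dots,t_m)\in\Theta .$$
For every shape $t\in\Theta$ for $p$, the atom $p(t)$ is then true and is the head of exactly one such instance.

Let $E$ be any other clause of the sequence. If $E$ occurs in the history of $E_v$, define a ground clause $I(v,E)$ with the predicates of $E$:

- its head has argument $v$, unless it is *false*;
- each old atom has argument $\tau(o)$, where $o$ is the corresponding item of $v$;
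- the new atom that survives as the $k$-th atom of $E_v$ has argument $v\cdot k$.

Let $E'$ have distinct variables as arguments, and exactly these $I(v,E)$ as its ground instances. If there is no such $v$, its constraint is unsatisfiable. Put $P_i'=\{E'\mid E\in P_i\}$.

*Step 3: every step remains legal.* This is clear for R1.

For R2, an instance $I(v,E)$ resolves with exactly one ground instance from $P'_0$. By the definition of $\tau$, that instance belongs to the clause used in the history of $E_v$. The result is $I(v,E^+)$, where $E^+$ is the next clause in that history. So the resolvents of $E'$ are equivalent to the primed resolvents of $E$.

For R3, rewrite $E'$ equivalently with one more variable $T$. In the disjunct for $v$, require $T=v\cdot k$, where $k$ is the final position of the atom being created. Folding edges preserve shapes, so the constraint entails that of the primed definition, instantiated with $T$ and the arguments of the folded atoms. Folding then gives the primed result.

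For R4, a deleted clause occurs in the history of no $E_v$, so its primed version has an unsatisfiable constraint.

For W, the instances $I(v,E)$ and $I(v,E^+)$ agree on the head and on the retained atoms, and the added atoms are true. This is the side condition.

*Step 4: the sequence is unsound.* The goal that begins the history of $E_{v_0}$ has, in $P_0'$, a ground instance with a true body. So $P_0'$ is unsatisfiable.

Let $V_\infty$ be the set of vertices from which an infinite path in $V$ starts. Interpret the old predicates by their least model, and make a new atom $q(v)$ true exactly when $v\notin V_\infty$. The ground instances of $P_n'$ whose heads are not old are the $I(v,E_v)$. If $v\in V_\infty$, as is the case for $v_0$, some successor of $v$ is in $V_\infty$, so the body is false. Otherwise the head is true. Thus $P_n'$ is satisfiable. ∎

### Complexity

**Proof of Theorem 3.** We start with (ii). On an infinite branch, all slots except those of the node just below the root have parents. By Lemma 2, the branch is descending if infinitely many of its clauses consume a slot. The converse is immediate. So in Lemma 3 we may take for $\mathcal A$ an automaton with two states and two priorities, and the game is solved in polynomial time.

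The upper bound in (i) is Lemma 3. For the lower bound, fix an alternating Turing machine that never leaves the cells of its input and accepts an EXPTIME-complete language. One exists by padding, since alternating polynomial space equals EXPTIME [4]. Let $\Gamma$ be its tape alphabet, with $|\Gamma|\ge2$.

For each state $q$ and scanned symbol $a$, describe its transitions as a family of *options*, each of which is a set of moves. The accepting configurations form the least set that contains a configuration whenever all moves of one of its options lead into the set.

Given an input $w_1\dots w_r$, use a new predicate $\mathit{start}$ with one slot. For each state $q$ and position $i\le r$, use a new predicate $g_{q,i}$ with a slot $*$ and slots $(j,b)$, for $j\le r$ and $b\in\Gamma$. We want the following final clauses, in which all links are strict.

- The goal is $\mathit{false}\leftarrow\mathit{start}$.
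- There is one clause $\mathit{start}\leftarrow g_{q_0,1}$, where $q_0$ is the initial state. The slots $*$ and $(j,w_j)$ are children of the slot of $\mathit{start}$. The others have no parent.
- For each $a\in\Gamma$ and each option $O$ for $(q,a)$, there is a clause for $g_{q,i}$ with two kinds of body atoms.
  - For each move in $O$, which writes $a'$ and goes to state $q'$ and position $i'$, there is an atom $g_{q',i'}$. Its slots $*$ and $(i,a')$ are children of $*$. Its other slots $(i,b)$ have no parent. For $j\ne i$, its slot $(j,b)$ is a child of $(j,b)$.
  - For each $b\neq a$, there is an atom $\mathit{start}$ whose slot is a child of $(i,b)$.

Options that would move off the tape are omitted.

These clauses arise from a standard sequence of polynomial size. Take one old predicate $p$, with the clauses $p$, $\ p\leftarrow p,p$, and $p\leftarrow p,p,p$. Give the goal and all definitions an unsatisfiable constraint, so that the side conditions of R3, R4, and W hold trivially. Unfold each definition until there are enough clauses, each with enough strict children of every slot, deleting unwanted clauses along the way. Then erase the spare atoms, add the parentless ones, and fold.

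The listed clauses have nonempty bodies, so every derivation tree is infinite. Hence (D) fails exactly when a feasible tree exists.

The $\mathit{start}$ nodes cut a branch into *rounds*. Within a round, each $g$ node represents the configuration obtained from the initial one by the chosen moves. By induction, its slot $(j,b)$ descends from the slot of the round's $\mathit{start}$ node exactly when cell $j$ contains $b$. Its slot $*$ always does.

Suppose that the machine accepts. In every round, use the symbol actually scanned and the options of a fixed finite accepting computation. Then all rounds are finite, and the slot of a $\mathit{start}$ node never descends from that of the preceding one. There is no infinite trace, so the tree is feasible.

Suppose that the machine does not accept, and take any derivation tree. We choose a branch whose configurations are all non-accepting. At a node labelled by $a$ and $O$, if the scanned symbol is some $b\neq a$, go to the atom $\mathit{start}$ linked to $(i,b)$. Otherwise some move of $O$ leads to a non-accepting configuration, and we follow it. If there are infinitely many rounds, their $\mathit{start}$ slots lie on one trace. If not, the slots $*$ of the last round form an infinite trace. In both cases the branch is descending.

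Thus (D) holds exactly when the input is not accepted. Since EXPTIME is closed under complement, this proves (i). ∎

**Proof of Proposition 2.** Given morphisms $f_1,f_2:I^*\to J^*$, it is undecidable whether $f_1(u)=f_2(u)$ for some nonempty word $u$ [14]. We build a marked skeleton from $f_1$ and $f_2$.

The set $P_0$ consists of the goal $\mathit{false}\leftarrow r$, the facts $r$ and $p$, and one clause $p\leftarrow p$ for each letter of $I\cup J$. A proof of $p$ thus spells a word. The definitions are $\mathit{first}_1\leftarrow r,p,p$, $\ \mathit{first}_2\leftarrow p,p$, $\ \mathit{next}_e\leftarrow p,p$ for $e=1,2$, and $\mathit{loop}$ with an empty body. The steps are as follows.

- Apply R7 to the goal using $\mathit{first}_1$, with $F=r$ and $R=(p,p)$. Then fold the two $p$ atoms using $\mathit{first}_2$.
- Unfold the first $p$ atom of each $\mathit{first}_e$ and $\mathit{next}_e$. In the resolvent for a letter $a\in I$, unfold the second $p$ atom along the word $f_e(a)$, and fold using $\mathit{next}_e$.
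- In the resolvent of $\mathit{next}_e$ for the fact, unfold the second atom, keep the resolvent for the fact, and fold the empty conjunction using $\mathit{loop}$.
- Delete all other resolvents, and fold the definition of $\mathit{loop}$ into $\mathit{loop}\leftarrow\mathit{loop}$.

Consider a sequence with this marked skeleton in which $P_0$ is unsatisfiable. By the side conditions of R7 and R3, the same two true $p$ atoms occur in ground instances of both $\mathit{first}_1$ and $\mathit{first}_2$. Fix proofs of them, spelling words $u$ and $v$. Following these proofs through the steps, as in Lemma 1, we meet only clauses that have a ground instance, and hence never a deleted one. So $u\in I^+$ and $f_1(u)=v=f_2(u)$. Therefore, if there is no solution, all such sequences are sound.

Conversely, let $f_1(u)=v=f_2(u)$ with $u$ nonempty, and identify the suffixes of $u$ and $v$ with distinct integers. Give $p$ one integer argument. Let the clause for a letter $a$ have the instances $p(aw)\leftarrow p(w)$, for the suffixes $aw$. Let the fact hold for every integer that is not a nonempty suffix. Then $p$ holds everywhere, so $p(X),p(Y)$ is total and functional, with no outputs.

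Give the goal and each $\mathit{first}_e$ the constraint $X=u\wedge Y=v$. Let the constraint of $\mathit{next}_e$ say that $(X,Y)=(w,f_e(w))$ for a proper suffix $w$ of $u$. All steps are legal, and $P_0$ is unsatisfiable. In $P_n$, the goal and every clause with a new head have a new body atom. So $P_n$ is satisfied by making all new predicates false, and the sequence is unsound. ∎

### Separation

**Proof of Theorem 4.** Part (i) is the derivation of Section 2.

For (ii), take a sequence that meets the stated hypotheses and removes the ADTs. We show that $P_n$ is unsatisfiable. As in [5], its constraints contain no ADT terms, and unfolding applies most general unifiers. No predicate has a higher level than `cnt`, so R7 is applied to goals only. Every definition used in a folding step proper, that is, outside R7, is unfolded.

The idea is to start from an output that is too large by one. Once a definition has generalized the accumulator to a variable, we enlarge the accumulator so that the output becomes correct.

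Let $\beta\geq1$ bound both $n$ and the number of constructors in any ADT term of the sequence. Identify the values of both ADTs with natural numbers. Under a valuation, call an atom $\mathtt{cnt}(x,y,k)$ *right* if $k=2x+y$, and *wrong* if $k=2x+y+1$. We follow clauses through the sequence, together with valuations that satisfy their constraints and these invariants:

- (I1) Every `cnt` atom is right, or is wrong and has $k>8\beta$.
- (I2) Every right atom has $k\le3\beta$ or $y>\beta$.
- (I3) A right atom that shares a variable of type `acc` with a wrong atom has $k\le3\beta$.

At an unfolding step we follow the resolvent that matches the values $x$ and $y$. This is possible for a right atom, and the derived atom, if any, is right. It is also possible for a wrong atom with $x>0$, and the derived atom is wrong with the same $k$. A followed clause is never deleted.

*The goal.* In clause 1, put $X=K=5\beta$, $A=M=0$, and $N=10\beta+1$. Along the history, one variable of type `nat`, the remainder of $X$, has a value of at least $4\beta$. All other ADT variables have value $0$. The atoms containing that variable are wrong, and the others are right.

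Unfolding preserves this description. At a step R7, give fresh ADT variables the value $0$ and choose the fresh outputs so that it still holds. At a step R5, atoms with identical inputs have equal outputs, so the added equations hold. Right atoms have $x,y\le\beta$, and hence $k\le3\beta$. So (I1)–(I3) hold throughout, and we reach a ground instance of a goal of $P_n$.

*Entering a definition.* Each body atom of a final clause that we reach is new and has arguments of basic types only. It was produced by folding, possibly within R7. That step gives a valuation of its definition, which satisfies the constraint and gives the body atoms the values of the folded atoms. So (I1) and (I2) hold for the definition.

For (I3), suppose that a right and a wrong atom of the definition share a variable of type `acc`. If the folding substitution maps it to a non-ground term, the folded atoms shared a variable, and (I3) applied to them. Otherwise the right folded atom has a ground accumulator, so $y\le\beta$, and (I2) gives $k\le3\beta$.

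We now repair the valuation. Suppose that a wrong atom has $y>4\beta$. Its accumulator contains a variable of value greater than $3\beta$. By (I3), no right atom contains this variable. Increase its value by one. All atoms containing it become right, with $y>\beta$, so (I1)–(I3) still hold. The head and the constraint contain no ADT variables and are unaffected. Repeat until every wrong atom has $y\le4\beta$.

*Following a definition.* At most $\beta$ steps follow, and none of them is R7. So wrong atoms keep $y\le6\beta$, and by (I1) they have $x>0$. Every unfolding step can thus be followed, and (I1) is preserved.

Invariant (I2) is preserved because clause 4 keeps $k$ and increases $y$, while clause 3 yields an atom with $k=y$. Invariant (I3) is preserved because $k$ never increases, and because the heads of clauses 2–4 have no repeated variables, so unification creates no new sharing.

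At a step R5, two atoms with identical inputs cannot be one right and one wrong. Otherwise the right one would have $k\ge8\beta$. By (I3) its accumulator would be ground, so $y\le\beta$, contradicting (I2). Hence the added equations hold. Steps R3 and R6 only remove `cnt` atoms. We therefore reach a ground instance of a clause of $P_n$ with the required head, and we treat its body atoms in the same way.

*Termination.* Give a valued definition the weight $\sum(x+k+1)$, summed over its body atoms. Repairs leave the weight unchanged. Unfolding lowers this sum, and no atoms are added outside the goal. At depth two and below, each definition was used in a folding step proper and is therefore unfolded. So from that depth on, the weight strictly decreases along every branch.

We have built a finite tree of ground instances of $P_n$ with a goal at its root. Hence $P_n$ is unsatisfiable. ∎
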